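# Velocity Guidance Quantizes One-Step Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

W-Flow trains a one-step generator along the gradient flow of the Sinkhorn divergence, with classifier-free guidance built into the velocity field. The distribution that this guidance targets has been unknown. By analogy with the KL flow, it has been read as an exponential tilt of the class distribution. We prove that it is generically a finite set of points. Specifically, fix any dimension, any positive regularization and guidance scale, and any class distribution with bounded support. Then, for an open and dense set of unconditional distributions, every local minimizer of the guided energy is finitely supported. For well-separated classes, including Gaussian mixtures, the same holds up to an exponentially small tail, even under very weak guidance. We bound the number of atoms and show that global minimizers approximate a Wasserstein extrapolation of the class. We also prove finite support for the two-batch estimator at a fixed batch size, under a stronger separation condition.

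## 1 Introduction

One-step generators move the iterative work of generative modeling from sampling to training. W-Flow, introduced by Han et al. [1], prescribes the training dynamics as a Wasserstein gradient flow (WGF) of the Sinkhorn divergence. Without guidance its goal is clear, since the data distribution is the only minimizer of the energy.

The main ImageNet models of [1], however, are trained with *velocity guidance*. This rule adds a multiple $w$ of the difference between the conditional and unconditional transport fields, and it also appears in later work [4, 5]. It is motivated by the KL energy, for which the same construction targets the tilt $p(x|c)^{1+w}p(x|\varnothing)^{-w}$ associated with classifier-free guidance (CFG) [3]. For the Sinkhorn energy that is actually used, the target was left uncharacterized. We therefore ask:

> *Which distribution does velocity guidance train a generator to produce?*

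We show that the answer differs in kind from a tilt. The guidance term rewards clustering, and on fine scales this reward exceeds the restoring effect of the other two transport terms. As a result, **stable states are generically finite sums of point masses**, however smooth the data may be. The result holds in every dimension and at fixed regularization $\varepsilon>0$. It applies to all local minimizers and comes with an explicit bound on the number of atoms.

The collapse needs both guidance and regularization. At $w=0$ the minimizer is the class distribution. At $\varepsilon=0$ it is the metric extrapolation of [14], which can have a density. We give an example in which both limits are uniform distributions on balls, while the guided Sinkhorn minimizers have between about $\varepsilon^{-d/2}$ and $\varepsilon^{-d}$ atoms in the bulk.

## 2 Related work

**Sinkhorn flows in generative models.** Drifting Model [2] was connected to Sinkhorn flows in [1, 6]. Positivity of the Sinkhorn divergence is due to [7], and well-posedness of its flow on compact domains to [8]. Convergence is known from nonsingular Gaussians to Gaussian targets [9]. Feng [10] bounds the long-time squared Wasserstein error by $O(\varepsilon d)$ for compactly supported data and an initial density. These guarantees concern $w=0$. Van Assel et al. [4] write guidance as a signed Sinkhorn objective, which is the energy we study.

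**Theory of guidance.** Guided diffusion samplers do not generally produce the tilted distribution, and strong guidance can reduce their diversity [11, 12, 13]. Our result concerns a training objective. It gives exact atoms from continuous data at a fixed, possibly small, guidance scale.

**Signed barycenters.** Unregularized barycenters with negative weights are studied in [14, 15, 16], and [15] uses the Sinkhorn divergence to compute them. Sinkhorn barycenters with positive weights are studied in [17]. We are not aware of an earlier finite-support theorem for the signed Sinkhorn problem.

**Discrete optimizers.** Discreteness is classical for capacity-achieving inputs [18] and in rate–distortion theory [19]. Those arguments use the fact that zeros of an analytic function of one variable are isolated. This fails in higher dimensions, where optimizers can be supported on spheres [20]. We instead use the second variation, as is done for interaction energies in [21, 22]. The Hessian of the Sinkhorn divergence at its minimum is computed in [23]. Our main new tool is a counting lemma for exponential sums. Its last step bounds the concentration of orthonormal functions by their kinetic energy, in the spirit of Lieb and Thirring [24].

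## 3 Method

### 3.1 Velocity guidance as a Wasserstein gradient flow

**Guided energy.** Write $p=p(\cdot|c)$ for the class distribution and $r=p(\cdot|\varnothing)$ for the unconditional one. Both lie in $\mathcal P_2(\mathbb R^d)$, with means $m_p$ and $m_r$. As in [1], let

$$
\mathrm{OT}_\varepsilon(q,p)=\min_{\pi\in\Pi(q,p)}\int\tfrac12|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\|q\otimes p),
$$

and $S_\varepsilon(q,p)=\mathrm{OT}_\varepsilon(q,p)-\frac12\mathrm{OT}_\varepsilon(q,q)-\frac12\mathrm{OT}_\varepsilon(p,p)$. Let $T_{q,p}(x)$ be the conditional mean of $y$ given $x$ under the optimal plan. For $w>0$, the guided velocity of [1] is

$$
V_q=(T_{q,p}-T_{q,q})+w(T_{q,p}-T_{q,r}).
$$

It is the WGF velocity of

$$
\mathcal F(q)=(1+w)S_\varepsilon(q,p)-wS_\varepsilon(q,r).
$$

**Stable states.** For $\eta\in(0,\infty]$, call $q\in\mathcal P_2$ *$\eta$-stable* if $\mathcal F(q')\ge\mathcal F(q)$ for all $q'$ in some $\mathcal W_2$-neighborhood of $q$ with $\mathcal W_\infty(q',q)\le\eta$. Call $q$ *stable* if it is $\eta$-stable for some $\eta$.

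The $\infty$-stable states are the $\mathcal W_2$-local minimizers. They include all global minimizers. They also include any state that attracts a $\mathcal W_2$-neighborhood under an energy-decreasing dynamics. Stability with a finite $\eta$ is weaker, since it only tests uniformly small displacements of the samples.

### 3.2 Finite support of stable states

Let $\mathcal X$ be the set of probability measures with all exponential moments, equipped with $\mathcal W_2$. The complete version of the next theorem and its proof are in Appendix A.1. Its hypotheses are verified in Appendix A.2.

**Theorem 3.1 (Informal).** *Let $d\ge1$ and $\varepsilon,w>0$.*

*(a) Let $p$ have bounded support. For all $r$ in an open and dense subset of $\mathcal X$, every stable state is finitely supported. This subset contains every $r\in\mathcal X$ that has a component $\mathcal N(m,\sigma_r^2I)$ of positive weight with $\sigma_r^2\ge C\varepsilon$, where $C$ is an absolute constant.*

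*(b) Let $p$ be sub-Gaussian, and let $r$ be spread in all directions at a scale $R$ that is sufficiently large compared with the width of $p$. Then every stable state is finitely supported inside a ball that carries all but an exponentially small part of its mass. The required $R$ grows only like $\sqrt{\log(1/w)}$ as $w\to0$.*

*In both cases, a $\mathcal W_2$-local minimizer has at most $(C'R\ell/\varepsilon)^d$ atoms in the relevant ball. Here $\ell$ is the radius of that ball, $R$ is the scale of $r$, and $C'$ depends only on an aspect ratio of $r$.*

The complete statement also covers classes that are separated only along a subspace $E$. It then bounds the number of support points in each translate of $E$.

**Interpretation.** Consider redistributing mass within the support of $q$. The class term and the self-transport term of $\mathcal F$ are convex under this operation, while the guidance term is concave. Stability therefore forces one positive kernel to be dominated by another on the support. When $r$ is wide, the kernel of the guidance term resolves finer detail than the other two. We show that such a domination can hold on only finitely many points.

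### 3.3 Location of the atoms

Let $q^0$ be the *metric extrapolation*, which is the unique minimizer of $(1+w)\mathcal W_2^2(q,p)-w\mathcal W_2^2(q,r)$ [14]. If the Wasserstein geodesic from $r$ to $p$ extends to time $1+w$, then $q^0$ is its endpoint. Let $v_p^2$ and $v_r^2$ be the total variances of $p$ and $r$.

**Proposition 3.2.** *For any $p,r\in\mathcal P_2$, every minimizing sequence of $\mathcal F$ has a subsequence that converges weakly to a global minimizer. With $\Theta=4(1+w)v_p+v_r+3\sqrt{\varepsilon d}$, every global minimizer $q$ satisfies*

$$
\mathcal W_2^2(q,q^0)\le(3+4w)\,\varepsilon d\Big[2+\log\Big(1+\frac{\Theta^2}{\varepsilon d}\Big)\Big].
$$

Stable states therefore always exist. Under Theorem 3.1(a), any training procedure that drives $\mathcal F$ to its infimum has only finitely supported limit points, and these approximate $q^0$.

### 3.4 Particle dynamics at a fixed batch size

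The algorithm in [1] draws independent batches $\widehat q,\widehat q'$ of size $N$ from $q$, a batch $\widehat p$ from $p$, and a batch $\widehat r$ of size $M$ from $r$. With converged Sinkhorn plans, its expected update is the WGF velocity of

$$
\mathcal F^{\rm mb}(q)=\mathbb E\big[(1+w)\mathrm{OT}_\varepsilon(\widehat q,\widehat p)-w\,\mathrm{OT}_\varepsilon(\widehat q,\widehat r)-\tfrac12\mathrm{OT}_\varepsilon(\widehat q,\widehat q')\big].
$$

This is a guided form of the mini-batch energy of [26]. For independent $Y_1,\dots,Y_M\sim r$, set

$$
\gamma_r^2=\inf_{|\theta|=1}\mathbb E\min_{i\ne j}\big(\theta\cdot(Y_i-Y_j)\big)^2 .
$$

**Theorem 3.3.** *Let $M\ge N\ge2$, let $p$ be supported in a ball of radius $s$, and let $B$ be a closed ball of radius $D$. Suppose that*

$$
w\gamma_r^2>40(1+w)s^2+80(D^2+\varepsilon).
$$

*Then every stable state of $\mathcal F^{\rm mb}$ among probability measures on $B$ is finitely supported.*

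If $r$ has a density, then $\gamma_r>0$, and $\gamma_r$ scales linearly under dilations of $r$. The condition therefore holds for any fixed $w>0$ once $r$ is dilated enough.

## 4 Examples

The following claims are verified in Appendix A.2. The letters $c$ and $C$ denote positive absolute constants.

**Three-mode Gaussian mixture.** A mixture of this type illustrates velocity guidance in [1]. Let $r$ be the equal mixture of three planar Gaussians with covariance $\sigma_0^2I$, centered on an equilateral triangle of circumradius $D$. Let $p$ be one component. Put $\lambda=1+4\sigma_0^2/\varepsilon$ and $\bar\sigma=2(1+w)\sigma_0+\sqrt\varepsilon$, and suppose that

$$
D\ge C\lambda\bar\sigma\sqrt{\log(e+1/w)}.
$$

Then every stable state puts mass at least $1-3e^{-cD^2/(\lambda\bar\sigma)^2}$ on finitely many points. The exponential tilt has a density, so its total variation distance from every stable state is at least this large.

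**Uniform distributions on balls.** Let $p$ and $r$ be uniform on concentric balls of radii $s$ and $D\ge Cs$, and fix $0<w<s/D$. The tilt is $p$ itself, and $q^0$ is uniform on the ball of radius $s_w=(1+w)s-wD$. For small $\varepsilon$, every global minimizer puts mass at least $1-3e^{-16s^2/\varepsilon}$ in the ball of radius $64s$. Its support in that ball consists of $n$ points, where

$$
c'\big(\varepsilon\log(1/\varepsilon)\big)^{-d/2}\le n\le(CDs/\varepsilon)^d
$$

and $c'>0$ does not depend on $\varepsilon$. For $d\ge2$ the minimizers thus break rotational symmetry, so the guided target is not unique.

## 5 Conclusion

We characterized the stable states of Sinkhorn velocity guidance. They are generically finitely supported, and the global minimizers quantize a Wasserstein extrapolation. The tilting interpretation available for the KL energy therefore does not carry over. The exact order of the number of atoms and the time needed for them to form remain open.

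## References

[1] J. Han, P. Li, Q. Guo, R. Xu, S. Ermon, E. J. Candès. One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755.

[2] M. Deng et al. Generative modeling via drifting. Preprint, 2026.

[3] J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598.

[4] H. Van Assel, E. De Brouwer, S. Saremi, G. Scalia, A. Regev. Generate in reconstruction space, match in semantic space: transport geometry for one-step generation. arXiv:2606.00514.

[5] Y. Shen, M. Xia, J. Jing, L. Gan, C. Ling. One-step generative modeling via unbalanced optimal transport. arXiv:2609.32708.

[6] P. He, O. Khangaonkar, H. Pirsiavash, Y. Bai, S. Kolouri. Sinkhorn-drifting generative models. arXiv:2603.12366.

[7] J. Feydy et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.

[8] G. Carlier, L. Chizat, M. Laborde. Displacement smoothness of entropic optimal transport. ESAIM: COCV, 2024.

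[9] M. Hardion, T. Lacombe. The Wasserstein gradient flow of the Sinkhorn divergence between Gaussian distributions. arXiv:2602.10726.

[10] A. X. Feng. Long-time error bounds for the Sinkhorn Wasserstein gradient flow. arXiv:2611.38478.

[11] A. Bradley, P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.

[12] M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. NeurIPS, 2024.

[13] D. Pfrommer, C. Yuan, F. Permenter, A. Jadbabaie. Understanding mode collapse in diffusion models under classifier-free guidance. arXiv:2611.33719.

[14] T. Gallouët, A. Natale, G. Todeschi. Metric extrapolation in the Wasserstein space. arXiv:2407.10516.

[15] T. Gallouët, A. Natale, G. Todeschi. Toland duality and particle approximations for signed Wasserstein barycenters. arXiv:2609.17073.

[16] M. Jacobs, B. Zhou. The signed Wasserstein barycenter problem. arXiv:2602.05976.

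[17] H. Janati, M. Cuturi, A. Gramfort. Debiased Sinkhorn barycenters. ICML, 2020.

[18] J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. Information and Control, 1971.

[19] K. Rose. A mapping approach to rate-distortion computation and analysis. IEEE Trans. Inf. Theory, 1994.

[20] S. Shamai, I. Bar-David. The capacity of average and peak-power-limited quadrature Gaussian channels. IEEE Trans. Inf. Theory, 1995.

[21] D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul. Dimensionality of local minimizers of the interaction energy. Arch. Ration. Mech. Anal., 2013.

[22] J. A. Carrillo, A. Figalli, F. S. Patacchini. Geometry of minimizers for the interaction energy with mildly repulsive potentials. Ann. Inst. H. Poincaré C, 2017.

[23] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, L. Tamanini. The Riemannian geometry of Sinkhorn divergences. Preprint, 2024.

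[24] E. H. Lieb, W. Thirring. Bound for the kinetic energy of fermions which proves the stability of matter. Phys. Rev. Lett., 1975.

[25] M. Nutz. Introduction to entropic optimal transport. Lecture notes, Columbia University, 2022.

[26] T. Salimans, H. Zhang, A. Radford, D. Metaxas. Improving GANs using optimal transport. ICLR, 2018.

[27] A. Genevay, L. Chizat, F. Bach, M. Cuturi, G. Peyré. Sample complexity of Sinkhorn divergences. AISTATS, 2019.

## Appendix A Proofs

### A.1 Complete statement and proof of Theorem 3.1

**Assumption A.1.**

(i) For some $s,\sigma\ge0$, we have $\int\exp\big((|y-m_p|-s)_+^2/\sigma^2\big)dp\le2$. For $\sigma=0$, this means that $|y-m_p|\le s$ almost surely.

(ii) We have $r\in\mathcal X$. There are a subspace $E$ of dimension $d_E\ge1$ and numbers $R>0$, $L\ge1$, $\delta\in(0,1)$ such that

$$
r\{y:\ \theta\cdot(y-m_r)>R,\ |y-m_r|<LR\}>\delta\qquad\text{for all unit }\theta\in E.
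$$

Define

$$
\lambda=1+\frac{\sigma^2}{\varepsilon},\qquad \bar\sigma=(1+w)\sigma+\sqrt\varepsilon,\qquad b=(1+w)s+\bar\sigma\sqrt{d+\log\frac{1+1/w}{\delta}} .
$$

Let $B_\ell$ be the closed ball of radius $\ell$ centered at $m_w=(1+w)m_p-wm_r$.

**Theorem A.2.** *There is an absolute constant $C_0$ with the following property. Let Assumption A.1 hold, let $\ell\ge32b$, and let $R\ge C_0L\lambda\ell$. Suppose also that one of the following holds:*

*(a) $\sigma=0$ and $wR\ge2(1+w)s$;*

*(b) $\int e^{\ell|y-m_r|/\varepsilon}dr\le e^{LR\ell/\varepsilon}$.*

*Then every $\eta$-stable state $q$ has the following properties.*

1. *$q(B_\ell^c)\le3\exp(-\ell^2/(256\bar\sigma^2))$.*
2. *For every $x$, each subset of $\operatorname{supp}q\cap B_\ell\cap(x+E)$ of diameter less than $\eta$ has at most $(C_0L^5R\ell/\varepsilon)^{d_E}$ points.*
3. *In case (a) with $E=\mathbb R^d$, we have $\operatorname{supp}q\subset B_{94Lb}$.*

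*In particular, if $E=\mathbb R^d$, then $\operatorname{supp}q\cap B_\ell$ is finite. If moreover (a) holds and $\ell\ge94Lb$, then $q$ is finitely supported.*

We begin with the counting lemma, which does not involve optimal transport.

**Lemma A.3.** *Let $z_1,\dots,z_n\in\mathbb R^k$ be distinct with $|z_i|<\rho$, and let $a_1,\dots,a_n\ge1$. Let $\nu$ be a finite measure on $\{|y|\le LR\}$ with $\nu\{\theta\cdot y\ge R\}\ge1$ for all unit $\theta$. Let $G\sim\mathcal N(0,\kappa I)$. Suppose that*

$$
\int\Big(\sum_i\beta_ia_ie^{z_i\cdot y}\Big)^2d\nu(y)\le e^\Lambda\,\mathbb E\Big(\sum_i\beta_ie^{z_i\cdot G}\Big)^2\qquad\text{for all }\beta\in\mathbb R^n, \tag{1}
$$

*and that $\Lambda+2\kappa\rho^2\le\rho R/2$. Then $n\le12L\lceil6L^{5/2}\rho R\rceil^k$.*

*Proof.* Let $\omega(du)=e^{-2\rho|u|}du$. The functions $u\mapsto e^{z_i\cdot u}$ span an $n$-dimensional subspace $\mathcal V$ of $L^2(\omega)$. We show that an orthonormal basis of $\mathcal V$ has a fixed fraction of its mass in a bounded region, and then that this limits $n$.

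*Concentration.* Replace $\beta_i$ by $\beta_ie^{z_i\cdot u}$ in (1), integrate against $\omega$, and translate $u$. This gives

$$
\int\Big(\sum_i\beta_ia_ie^{z_i\cdot u}\Big)^2W\,d\omega\le e^\Lambda\int\Big(\sum_i\beta_ie^{z_i\cdot u}\Big)^2W_0\,d\omega, \tag{2}
$$

where

$$
W(u)=\int e^{2\rho(|u|-|u-y|)}d\nu(y),\qquad W_0(u)=\mathbb Ee^{2\rho(|u|-|u-G|)}.
$$

Since $|u|-|u-G|\le G\cdot u/|u|$, we have $W_0\le e^{2\kappa\rho^2}$. The function $W$ is bounded, and $W\ge e^{-2\rho LR}$ everywhere.

Put $U=L^2R$. If $|u|\ge U$, $|y|\le LR$ and $y\cdot u\ge R|u|$, then

$$
|u-y|^2\le|u|^2-2R|u|+L^2R^2\le(|u|-R/2)^2.
$$

Hence $W(u)\ge e^{\rho R}$ for $|u|\ge U$.

Let $H$ and $H_W$ be the Gram matrices of the exponentials in $L^2(\omega)$ and $L^2(W\omega)$. Taking determinants in (2) and using $a_i\ge1$ gives

$$
\log\frac{\det H_W}{\det H}\le n(\Lambda+2\kappa\rho^2)\le\frac{n\rho R}2 .
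$$

Choose a basis $f_1,\dots,f_n$ of $\mathcal V$ that is orthonormal in $L^2(\omega)$ and orthogonal in $L^2(W\omega)$. Let $n_0=\sum_i\int_{|u|\le U}f_i^2d\omega$. By Jensen's inequality,

$$
\log\frac{\det H_W}{\det H}=\sum_i\log\int Wf_i^2\,d\omega\ge\sum_i\int f_i^2\log W\,d\omega\ge\rho R(n-3Ln_0).
$$

Therefore

$$
n\le6Ln_0. \tag{3}
$$

*Kinetic energy.* Each derivative $\partial_j$ maps $\mathcal V$ to itself and has real eigenvalues there. Write its matrix in the basis $(f_i)$ as $D_j=P_j+A_j$, with $P_j$ symmetric and $A_j$ antisymmetric. In the Frobenius norm,

$$
\|P_j\|^2-\|A_j\|^2=\operatorname{tr}D_j^2\ge0,
$$

so $\|D_j\|^2\le2\|P_j\|^2$. Integration by parts gives

$$
(P_j)_{ii'}=\rho\int f_if_{i'}\frac{u_j}{|u|}\,d\omega.
$$

Bessel's inequality then yields $\sum_j\|P_j\|^2\le n\rho^2$, and so $\sum_i\int|\nabla f_i|^2d\omega\le2n\rho^2$. The functions $\tilde f_i=f_ie^{-\rho|u|}$ are thus orthonormal in $L^2(\mathbb R^k)$ and satisfy

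$$
\sum_i\int|\nabla\tilde f_i|^2du\le6n\rho^2.
$$

*Counting.* Expand each $\tilde f_i$ on $[-U,U]^k$ in the Neumann cosine basis, and fix an integer $J\ge1$. By Bessel's inequality, each basis function contributes at most $1$ to $\sum_i\int_{[-U,U]^k}\tilde f_i^2$. All but $J^k$ of the basis functions have Laplace eigenvalue at least $(\pi J/2U)^2$. Consequently,

$$
n_0\le J^k+\frac{4U^2}{\pi^2J^2}\cdot6n\rho^2.
$$

For $J=\lceil6\sqrt L\,\rho U\rceil$, the last term is at most $n/(12L)$. Together with (3), this gives $n\le12LJ^k$. ∎

*Proof of Theorem A.2.* We write $m_2(\mu)=(\int|x|^2d\mu)^{1/2}$ and $Z=\operatorname{supp}q$. The letter $C$ denotes absolute constants that do not depend on $C_0\ge1$.

**Step 0: normalization and potentials.** Define

$$
\Gamma_\varepsilon(q,\mu)=\max_{\pi\in\Pi(q,\mu)}\int x\cdot y\,d\pi-\varepsilon\,\mathrm{KL}(\pi\|q\otimes\mu).
$$

Up to an additive constant,

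$$
\mathcal F(q)=\tfrac12\Gamma_\varepsilon(q,q)-(1+w)\Gamma_\varepsilon(q,p)+w\Gamma_\varepsilon(q,r). \tag{4}
$$

The value of $\Gamma_\varepsilon$ is the inner product of the two means plus its value on the centered measures. Translating $p,r,q$ by $-m_p,-m_r,-m_w$ therefore changes $\mathcal F$ by a constant. After also rescaling by $\sqrt\varepsilon$, we may assume that $m_p=m_r=0$ and $\varepsilon=1$. We write $\Gamma=\Gamma_1$.

We use the standard structure theorem [25, Section 4]. For marginals in $\mathcal P_2$, the optimal plan between $q$ and $\mu$ is $k_\mu\,q\otimes\mu$, where

$$
k_\mu(x,y)=e^{x\cdot y-\varphi_\mu(x)-\psi_\mu(y)}.
$$

The potentials are integrable and unique up to an additive constant, and they satisfy

$$
e^{\varphi_\mu(x)}=\int e^{x\cdot y-\psi_\mu(y)}d\mu(y),\qquad e^{\psi_\mu(y)}=\int e^{x\cdot y-\varphi_\mu(x)}dq(x).
$$

We use these equations to define the potentials everywhere.

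By Jensen's inequality, $\psi_\mu$ is bounded below by an affine function. Hence $\varphi_p$ and $\varphi_r$ are finite, smooth and convex, with $\nabla\varphi_\mu=T_{q,\mu}$. We normalize $\varphi_p(0)=\varphi_r(0)=0$. For $\mu=q$ we take $\psi_q=\varphi_q$.

For kernels, write $K\preceq K'$ if $K'-K$ is positive semidefinite. This order is preserved under pointwise multiplication by a positive semidefinite kernel. The Cauchy–Schwarz inequality for the kernel $e^{a\,x\cdot x'}$, with $a>0$, gives

$$
e^{x\cdot y}e^{x'\cdot y}\preceq e^{|y|^2/a}\,e^{a\,x\cdot x'}. \tag{5}
$$

The measure $\tilde q=e^{-\varphi_q}q$ satisfies $\iint e^{x\cdot x'}d\tilde q\,d\tilde q=1$ and $\int e^{x\cdot x'}d\tilde q(x')=e^{\varphi_q(x)}$. Applying Cauchy–Schwarz to truncations of $\tilde q$ and passing to the limit gives

$$
e^{\varphi_q(x)+\varphi_q(x')}\preceq e^{x\cdot x'}. \tag{6}
$$

Thus $\varphi_q$ is also finite, smooth and convex, and $\varphi_q(0)\le0$. Testing (6) against $\mathcal N(0,I/2)$ gives

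$$
\int e^{|x|^2/4-\varphi_q(x)}dq\le(4/3)^{d/4}\le e^{d/12}. \tag{7}
$$

Finally, let $q'$ be a probability measure that agrees with $q$ outside a bounded set. Substituting $x\cdot y=\log k_\mu+\varphi_\mu+\psi_\mu$ in the definition of $\Gamma$ gives, for $\mu\in\{p,r\}$,

$$
\Gamma(q',\mu)=\Gamma(q,\mu)+\int\varphi_\mu\,d(q'-q)-\mathcal D_\mu(q'), \tag{8}
$$

where

$$
\mathcal D_\mu(q')=\inf_{\pi\in\Pi(q',\mu)}\mathrm{KL}(\pi\|k_\mu\,q'\otimes\mu)\ge0.
$$

In the same way, $\Gamma(q',q')\le2\int\varphi_q\,dq'+\log\iint k_q\,dq'dq'$. Since $\int k_q(x,\cdot)\,dq=1$ for every $x$, this yields

$$
\tfrac12\Gamma(q',q')\le\tfrac12\Gamma(q,q)+\int\varphi_q\,d(q'-q)+\tfrac12\iint k_q\,d(q'-q)\,d(q'-q). \tag{9}
$$

**Step 1: stable states are equilibria.** Let $q'=(\mathrm{id}+t\xi)_\#q$, where $\xi$ is bounded and has bounded support. Pushing the optimal plan forward does not increase its mutual information, so

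$$
\Gamma(q',p)\ge\Gamma(q,p)+t\int\xi\cdot\nabla\varphi_p\,dq.
$$

The last term of (9) is $O(t^2)$, because $k_q$ is smooth. Using (8) for $r$, we obtain

$$
\mathcal F(q')-\mathcal F(q)\le-t\int\xi\cdot V_q\,dq+O(t^2).
$$

Stability and the continuity of $V_q$ imply

$$
\nabla\varphi_q+w\nabla\varphi_r=(1+w)\nabla\varphi_p\qquad\text{on }Z. \tag{10}
$$

Integrating (10) against $q$ shows that $q$ is centered.

**Step 2: tail bound.** For $\mu\in\{p,q,r\}$, let $g_\mu=\int x\cdot\nabla\varphi_\mu\,dq$. Both $x$ and $\nabla\varphi_\mu$ have mean zero under $q$. Convexity therefore gives, for every $x$,

$$
\varphi_\mu(0)\le\int\varphi_\mu\,dq\le\varphi_\mu(x)+g_\mu.
$$

In particular $g_\mu\ge0$. Jensen's inequality gives $\psi_\mu\ge-\int\varphi_\mu\,dq$. Recall that $\varphi_p(0)=\varphi_r(0)=0$, $\varphi_q(0)\le0$ and $\psi_q=\varphi_q$. It follows that

$$
-g_\mu\le\varphi_\mu(x)\le x\cdot\nabla\varphi_\mu(x),\qquad\psi_\mu\ge-g_\mu . \tag{11}
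$$

Let $\tau=(1+w)|\nabla\varphi_p|$ and $g=(1+w)g_p$. By (10), $g=g_q+wg_r$. By (10) and (11),

$$
\max\{\varphi_q(x),\,w\varphi_r(x)\}\le|x|\tau(x)+g\qquad\text{on }Z. \tag{12}
$$

Conditional Jensen gives $\|\tau\|_{L^2(q)}\le(1+w)(s+\sigma)\le b$. Hence $\int\varphi_q\,dq\le g\le b\,m_2(q)$. Applying Jensen's inequality to (7) gives $m_2(q)^2/4-b\,m_2(q)\le d/12$. Since $d\le b^2$,

$$
m_2(q)\le5b,\qquad g\le5b^2. \tag{13}
$$

Let $t\ge16b$. Conditional Jensen, Assumption A.1(i) and Markov's inequality give

$$
q(\tau>t/8)\le2e^{-t^2/(256\bar\sigma^2)}.
$$

On $Z\cap\{|x|>t,\ \tau\le t/8\}$, the exponent in (7) is at least $t^2/8-g$, by (12). This set therefore has mass at most $e^{6b^2-t^2/8}\le e^{-t^2/16}$. Adding the two bounds gives

$$
q(|x|>t)\le3e^{-t^2/(256\bar\sigma^2)},
$$

which proves part 1. In particular, $\Omega=B_{32b}$ satisfies $q(\Omega^c)\le3e^{-4}\delta^4\le\delta/4$.

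**Step 3: the unconditional potentials.** In case (a), we have $\tau\le wR/2$, so $g\le\frac52wRb$. By (12),

$$
g_r\le3Rb,\qquad\varphi_r(x)\le R|x|/2+3Rb\quad\text{on }Z. \tag{14}
$$

In case (b), we have $r(|y|>LR+u)\le e^{-\ell u}$, so $m_2(r)\le2LR$. Hence $g_r\le m_2(q)m_2(r)\le10LRb$. Moreover, (11) gives $\varphi_r\le g_r+LR\ell$ on $B_\ell$. In both cases,

$$
g_r\le10LRb,\qquad\varphi_r\le2LR\ell\quad\text{on }Z\cap B_\ell. \tag{15}
$$

Define

$$
\mathcal G=\Big\{y:\ |y|<LR,\ \int_\Omega k_r(x,y)\,dq(x)\ge\tfrac12\Big\}.
$$

By Markov's inequality, the second condition fails on a set of $r$-mass at most $2q(\Omega^c)\le\delta/2$. For $y\in\mathcal G$, (11) gives $\frac12\le e^{32LRb+g_r-\psi_r(y)}$. Therefore

$$
\psi_r\le43LRb\ \text{ on }\mathcal G,\qquad r(\mathcal G\cap\{\theta\cdot y>R\})\ge\delta/2\ \text{ for all unit }\theta\in E. \tag{16}
$$

If $E=\mathbb R^d$, taking $\theta=x/|x|$ gives

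$$
\varphi_r(x)\ge R|x|-43LRb-\log(2/\delta).
$$

Since $\log(2/\delta)\le b^2\le Rb$, comparison with (14) proves part 3.

**Step 4: the second variation.** Let $\chi=\zeta q$ be a nonzero signed measure of total mass zero. Assume that $\zeta$ is bounded and that its support is bounded with diameter less than $\eta$. For small $|t|$, the measure $q_t=q+t\chi$ is admissible in the definition of stability.

Put $h_\mu(y)=\int k_\mu(x,y)\,d\chi(x)$. This function is bounded by $\sup|\zeta|$ and has $\mu$-mean zero. Passing to second marginals in the definition of $\mathcal D_r$ gives

$$
\mathcal D_r(q_t)\ge\mathrm{KL}\big(r\,\|\,(1+th_r)r\big)=\frac{t^2}2\int h_r^2\,dr+O(|t|^3). \tag{17}
$$

We next bound $\mathcal D_p$ from above. Let $\pi=k_p\,q\otimes p$. Suppose that $v(x,y)$ is bounded, with $\mathbb E_\pi[v|x]=0$ and $\mathbb E_\pi[v|y]=-h_p$. Then $(1+t\zeta+tv)\pi$ couples $q_t$ and $p$ for small $|t|$. Bounding KL by the chi-squared divergence gives

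$$
\limsup_{t\to0}t^{-2}\mathcal D_p(q_t)\le\int v^2d\pi.
$$

To construct such functions, let $K_j=\{|y|\le j,\ \psi_p(y)\le j\}$, and fix $j_0$ with $p(K_{j_0})>0$. Let $\bar h=\int k_p(x,\cdot)\,d|\chi|(x)$, so that $\bar h\ge|h_p|$. Define

$$
v_j(x,y)=-\frac{\mathbf 1_\Omega(x)\mathbf 1_{K_j}(y)h_p(y)}{q(\Omega)k_p(x,y)}-\mathbf 1_{K_j^c}(y)|\zeta(x)|\frac{h_p(y)}{\bar h(y)}+\frac{e_j(x)\mathbf 1_{K_{j_0}}(y)}{p(K_{j_0})k_p(x,y)},
$$

where

$$
e_j(x)=\frac{\mathbf 1_\Omega(x)}{q(\Omega)}\int_{K_j}h_p\,dp+|\zeta(x)|\int_{K_j^c}\frac{h_p}{\bar h}\,k_p(x,\cdot)\,dp.
$$

Each $v_j$ is bounded, and $\mathbb E_\pi[v_j|x]=0$ by the choice of $e_j$. Since $\int e_j\,dq=\int h_p\,dp=0$, we also have $\mathbb E_\pi[v_j|y]=-h_p$.

The functions $e_j$ are uniformly bounded, have a common bounded support, and tend to zero pointwise. The last two terms of $v_j$ therefore tend to zero in $L^2(\pi)$. As $q(\Omega)\ge\frac12$, we obtain

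$$
\limsup_{t\to0}t^{-2}\mathcal D_p(q_t)\le2\int h_p(y)^2\sup_{x\in\Omega}k_p(x,y)^{-1}\,dp(y). \tag{18}
$$

Insert (8), (9), (17) and (18) into (4), and add the inequalities $\mathcal F(q_{\pm t})\ge\mathcal F(q)$. The linear terms cancel, and letting $t\to0$ gives

$$
w\int h_r^2\,dr\le\iint k_q\,d\chi\,d\chi+4(1+w)\int h_p^2\,\sup_\Omega k_p^{-1}\,dp. \tag{19}
$$

**Step 5: comparison with a Gaussian kernel.** Let $\Phi=\varphi_p+\varphi_q$, and define the seminorms

$$
\|\chi\|_r^2=\int_{\mathcal G}h_r^2\,dr,\qquad\|\chi\|_*^2=\iint e^{5\lambda x\cdot x'-\Phi(x)-\Phi(x')}d\chi\,d\chi .
$$

With $u=(|y|-s)_+$, we have

$$
\ell|y|+\frac{|y|^2}{4\lambda}\le\ell s+\frac{s^2}2+\frac{\lambda\ell^2}2+\frac{u^2}\lambda.
$$

Assumption A.1(i) thus gives

$$
\int e^{\ell|y|+|y|^2/(4\lambda)}dp\le2e^{2\lambda\ell^2}. \tag{20}
$$

By (11), (13) and (20), $\varphi_p\le C\lambda\ell^2$ on $B_\ell\supset\Omega$. For any signed measure $\chi$ of bounded support, it follows that

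$$
\begin{aligned}
\int h_p^2\,\sup_\Omega k_p^{-1}\,dp
&\le e^{C\lambda\ell^2}\int\Big(\int e^{x\cdot y-\varphi_p(x)}d\chi(x)\Big)^2e^{\ell|y|}dp(y)\\
&\le e^{C\lambda\ell^2}\iint e^{4\lambda x\cdot x'-\varphi_p(x)-\varphi_p(x')}d\chi\,d\chi\\
&\le e^{C\lambda\ell^2}\|\chi\|_*^2 .
\end{aligned}
$$

The first line uses $\psi_p\ge-g_p$. The second uses (5) and (20). The third uses (6) and $4\lambda+1\le5\lambda$.

Cauchy–Schwarz in $L^2(p)$, together with (5), (11) and (20), also gives

$$
e^{\varphi_p(x)+\varphi_p(x')}\preceq e^{C\lambda\ell^2}e^{4\lambda x\cdot x'}.
$$

Moreover, (6) says that $1\preceq k_q$. Hence

$$
\chi(\mathbb R^d)^2\le\iint k_q\,d\chi\,d\chi\le e^{C\lambda\ell^2}\|\chi\|_*^2. \tag{21}
$$

Since $1+1/w\le e^{b^2}$, inequality (19) now yields

$$
\|\chi\|_r\le e^{C\lambda\ell^2}\|\chi\|_* \tag{22}
$$

for the perturbations of Step 4.

Let $x_1,\dots,x_n\in Z\cap B_\ell$ be distinct points forming a set of diameter less than $\eta$. Approximate each $\delta_{x_i}$ by the normalized restriction of $q$ to a shrinking ball. Both seminorms pass to the limit, so (22) holds for every $\chi=\sum_i\chi_i\delta_{x_i}$ with $\sum_i\chi_i=0$.

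To remove the constraint on the total mass, apply (22) to $\chi-\chi(\mathbb R^d)\delta_{x_1}$. By (11), (13) and (15),

$$
\|\delta_{x_1}\|_*\le e^{C\lambda\ell^2},\qquad\|\delta_{x_1}\|_r\le e^{LR\ell+2g_r}\le e^{2LR\ell}.
$$

Using (21) and $\lambda\ell\le R$, we conclude that

$$
\|\chi\|_r\le e^{CLR\ell}\|\chi\|_*\qquad\text{for all }\chi=\sum_i\chi_i\delta_{x_i}. \tag{23}
$$

**Step 6: counting.** Suppose that the points lie in one translate of $E$. Write $x_i=x_\perp+z_i$, with $z_i\in E$ and $x_\perp\perp E$. In (23), take

$$
\chi_i=\beta_i\exp\big(\Phi(x_i)+\tfrac52\lambda|x_i|^2\big).
$$

With $G\sim\mathcal N(0,5\lambda I_E)$, the two seminorms become

$$
\|\chi\|_*^2=e^{10\lambda|x_\perp|^2}\,\mathbb E\Big(\sum_i\beta_ie^{z_i\cdot G}\Big)^2,
$$

$$
\|\chi\|_r^2=\int_{\mathcal G}e^{2x_\perp\cdot y-2\psi_r(y)}\Big(\sum_i\beta_i\tilde a_ie^{z_i\cdot y}\Big)^2dr(y),
$$

where $\tilde a_i=\exp\big(\Phi(x_i)+\frac52\lambda|x_i|^2-\varphi_r(x_i)\big)$.

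By (11), (13) and (15), $\tilde a_i\ge e^{-3LR\ell}$. By (16), the factor $e^{2x_\perp\cdot y-2\psi_r(y)}$ is at least $e^{-CLR\ell}$ on $\mathcal G$. Let $a_i=e^{3LR\ell}\tilde a_i$, and let $\nu$ be the orthogonal projection of $(2/\delta)\,r|_{\mathcal G}$ onto $E$.

By (16), $\nu$ satisfies the hypothesis of Lemma A.3. Inequality (1) holds with $\kappa=5\lambda$ and $\Lambda=C_1LR\ell$, for an absolute constant $C_1\ge1$.

Choose $\rho=4C_1L\ell$. Then $|z_i|<\rho$ and $\Lambda=\rho R/4$. If $C_0\ge160C_1$, then also $2\kappa\rho^2\le\rho R/4$. Lemma A.3 gives

$$
n\le12L\lceil24C_1L^{7/2}R\ell\rceil^{d_E}\le(300C_1L^5R\ell)^{d_E}.
$$

This proves part 2 with $C_0=300C_1$. The last assertions of the theorem follow by covering $B_\ell$ with finitely many sets of diameter less than $\eta$. ∎

### A.2 Assumption verification

Throughout this subsection, $E=\mathbb R^d$.

**The open and dense set.** Let $p$ have bounded support, and take $\sigma=0$, $L=3$ and $\ell=94Lb$. Let $\mathcal U\subset\mathcal X$ consist of those $r$ that satisfy Assumption A.1(ii) for some $R,\delta$ with

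$$
wR\ge2(1+w)s,\qquad R\ge94C_0L^2b. \tag{24}
$$

For $r\in\mathcal U$, Theorem A.2 shows that every stable state is finitely supported.

For fixed $R$, the probability in Assumption A.1(ii) is lower semicontinuous in $(r,\theta)$, by the portmanteau theorem and the continuity of $m_r$. The unit sphere is compact, so $\mathcal U$ is open.

To prove density, take $r\in\mathcal X$. Mix it, with weight $R^{-3}$, with the uniform distribution on the sphere of radius $2R$ around $m_r$. The mixture has the same mean as $r$ and converges to $r$ in $\mathcal W_2$ as $R\to\infty$. It satisfies Assumption A.1(ii) with $\delta=c_dR^{-3}$, for some $c_d>0$. Then $b=O(\sqrt{\log R})$, so (24) holds for large $R$. This perturbation preserves bounded support, and it preserves the property that $p$ is a mixture component of $r$.

**Gaussian components.** Suppose that $r\ge\alpha\,\mathcal N(m,\sigma_r^2I)$ with $\alpha>0$. For large $R$, we may take $\delta=e^{-R^2/\sigma_r^2}$. Then $b/R\to\sqrt\varepsilon/\sigma_r$. Hence $r\in\mathcal U$ whenever $\sigma_r>846C_0\sqrt\varepsilon$.

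**The three-mode mixture.** Take $s=0$, $\sigma=2\sigma_0$, $R=D/4$, $L=8$ and $\delta=1/6$. Assumption A.1(i) holds with equality. For each unit $\theta$, some center has projection at least $D/2$ on $\theta$. Each component has more than half of its mass within $D/4$ of its center. This gives Assumption A.1(ii).

Set $\ell=R/(C_0L\lambda)$. The assumed lower bound on $D$ gives $\ell\ge32b$. Moreover,

$$
\int e^{\ell|y-m_r|/\varepsilon}dr\le2\exp\Big(\frac{\ell D}\varepsilon+\frac{\ell^2\sigma^2}{4\varepsilon^2}\Big)\le e^{2\ell D/\varepsilon}.
$$

So case (b) holds, and parts 1 and 2 of Theorem A.2 give the claim.

**Uniform distributions on balls.** Take $\sigma=0$, $R=D/2$, $L=3$ and $\ell=64s$, with $\delta$ depending only on $d$. For small $\varepsilon$ we have $b\le2s$, and case (b) holds because $D\le LR$. Theorem A.2 gives the tail bound and the upper bound on $n$.

For the lower bound, let $t=s_w(2n)^{-1/d}$. The balls of radius $t$ around the $n$ atoms have total $q^0$-mass at most $1/2$. For small $\varepsilon$, the atoms have $q$-mass at least $3/4$. Hence $\mathcal W_2^2(q,q^0)\ge t^2/4$, and Proposition 3.2 gives the stated bound.

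### A.3 Proof of Proposition 3.2

Center $p$ and $r$ as in Step 0. Write $\mathcal F_\varepsilon$ for the right side of (4), including the case $\varepsilon=0$. We first show that

$$
0\le\Gamma_0(q,\mu)-\Gamma_\varepsilon(q,\mu)\le\varepsilon d\Big[2+\log\Big(1+\frac{m_2(q)m_2(\mu)}{\varepsilon d}\Big)\Big]. \tag{25}
$$

Bounds of this type go back to [27], and a similar resampling argument appears in [10].

The case $m_2(q)=0$ is trivial. Otherwise, let $(X,Y)$ be optimal for $\Gamma_0$. Observe $\widetilde Y=Y+tG$, where $G$ is an independent standard Gaussian, and resample $Y'$ from the law of $Y$ given $\widetilde Y$. Then $Y'\sim\mu$ and $\mathbb E|Y-Y'|^2\le2t^2d$. The mutual information satisfies

$$
I(X;Y')\le I(Y;\widetilde Y)\le\frac d2\log\Big(1+\frac{m_2(\mu)^2}{t^2d}\Big).
$$

Using the coupling $(X,Y')$ with $t=\varepsilon\sqrt d/m_2(q)$ proves (25).

We have $\Gamma_\varepsilon(q,r)\ge0$, $\Gamma_\varepsilon(q,p)\le v_p\,m_2(q)$ and $\log(1+u)\le u/2+1/4$. Together with (25), these give

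$$
\mathcal F_\varepsilon(q)\ge\tfrac14m_2(q)^2-\tfrac98\varepsilon d-(1+w)v_p\,m_2(q).
$$

Since $\mathcal F_\varepsilon(\delta_0)=0$, minimizing sequences have bounded second moments. Moreover, minimizers of both $\mathcal F_\varepsilon$ and $\mathcal F_0$ satisfy $m_2\le\Theta$.

Suppose that $q_j\to q$ weakly with bounded second moments. Choose $X_j\sim q_j$ and $X\sim q$ with $X_j\to X$ in $L^1$. Glue an optimal plan to $(X_j,X)$ conditionally independently, which does not increase mutual information. For $Y\sim\mu\in\mathcal P_2$ and any $T>0$, this gives

$$
|\Gamma_\varepsilon(q_j,\mu)-\Gamma_\varepsilon(q,\mu)|\le T\|X_j-X\|_1+\|X_j-X\|_2\,\|Y\mathbf 1_{|Y|>T}\|_2 .
$$

Hence $\Gamma_\varepsilon(q_j,\mu)\to\Gamma_\varepsilon(q,\mu)$.

The same gluing shows that $\Gamma_\varepsilon$ is jointly $\mathcal W_2$-continuous. The inequality $S_\varepsilon\ge0$, proved for compact supports in [7], therefore extends to $\mathcal P_2$. It gives

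$$
\Gamma_\varepsilon(q_j,q_j)\ge2\Gamma_\varepsilon(q_j,q)-\Gamma_\varepsilon(q,q)\longrightarrow\Gamma_\varepsilon(q,q).
$$

Thus $\liminf_j\mathcal F_\varepsilon(q_j)\ge\mathcal F_\varepsilon(q)$, and tightness proves the first claim.

Let $q$ minimize $\mathcal F_\varepsilon$, and put $\Delta=\varepsilon d[2+\log(1+\Theta^2/(\varepsilon d))]$. By (25), at both $q$ and $q^0$,

$$
-(1+w)\Delta\le\mathcal F_0-\mathcal F_\varepsilon\le(\tfrac12+w)\Delta.
$$

Hence $\mathcal F_0(q)-\mathcal F_0(q^0)\le(\frac32+2w)\Delta$. The quadratic growth inequality [14, Eq. (2.5)], with $t=1+w$, states that

$$
\tfrac12\mathcal W_2^2(q,q^0)\le\mathcal F_0(q)-\mathcal F_0(q^0).
$$

This proves the bound. ∎

### A.4 Proof of Theorem 3.3

We use the two-point test for interaction energies [21, 22]. Write $\Gamma=\Gamma_\varepsilon$, and let $X_i$ and $X_i'$ be the samples in $\widehat q$ and $\widehat q'$.

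For a signed measure $\chi$ of mass zero, the function $t\mapsto\mathcal F^{\rm mb}(q+t\chi)$ is a polynomial. Its second derivative at zero is $\iint H\,d\chi\,d\chi$, where

$$
\begin{aligned}
H(x,x')={}&N(N-1)\,\mathbb E\big[\Gamma(\widehat q,\widehat q')-(1+w)\Gamma(\widehat q,\widehat p)+w\Gamma(\widehat q,\widehat r)\,\big|\,X_1=x,\ X_2=x'\big]\\
&+N^2\,\mathbb E\big[\Gamma(\widehat q,\widehat q')\,\big|\,X_1=x,\ X_1'=x'\big].
\end{aligned}
$$

Approximating point masses as in Step 5, stability gives

$$
H(x,x)-2H(x,x')+H(x',x')\ge0 \tag{26}
$$

for all sufficiently close $x,x'\in\operatorname{supp}q$.

For finite batches, $\Gamma$ is a smooth function of the matrix $(x_i\cdot y_j)$, and its gradient is the optimal plan $\pi$. Let $\mathsf P$ be the orthogonal projection in $L^2(\pi)$ onto matrices of the form $\alpha_i+\beta_j$. Differentiating the Gibbs form of $\pi$ with its marginals fixed shows that the Hessian is

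$$
(u,v)\mapsto\varepsilon^{-1}\big\langle(I-\mathsf P)u,(I-\mathsf P)v\big\rangle_{L^2(\pi)}.
$$

By dominated convergence, $H$ is $C^2$. We now bound its mixed derivative on the diagonal, in a unit direction $\theta$.

*Two points in the same batch.* Suppose that $x_1=x_2$, so that rows 1 and 2 of $\pi$ agree. Put

$$
P_j=N\pi_{1j},\qquad t_j=\theta\cdot y_j-\sum_lP_l\,\theta\cdot y_l.
$$

Up to row constants, moving $x_1$ and $x_2$ along $\theta$ gives the directions $u_{ij}=\mathbf 1_{i=1}t_j$ and $v_{ij}=\mathbf 1_{i=2}t_j$. These satisfy $\langle u,v\rangle=0$ and $\mathsf P(u-v)=0$. The mixed derivative of $\Gamma$ is therefore $-\|\mathsf Pu\|^2/\varepsilon$.

For the batch $\widehat q'$, we only use that this is nonpositive. For $\widehat p$, we use $\|\mathsf Pu\|^2\le\|u\|^2\le s^2/N$.

For $\widehat r$, projecting onto functions of $j$ alone gives

$$
\|\mathsf Pu\|^2\ge\frac M{N^2}\sum_jP_j^2t_j^2.
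$$

The column constraints give $P_j\le N/(2M)\le1/2$. Let $\Delta=\min_{i\ne j}|t_i-t_j|$, and suppose that $\Delta>0$. At most one index has $|t_j|<\Delta/2$. Over the remaining indices,

$$
\sum P_j\ge\frac12,\qquad\sum t_j^{-2}\le\frac2{\Delta^2}\sum_{l\ge0}\big(l+\tfrac12\big)^{-2}\le\frac{10}{\Delta^2}.
$$

Cauchy–Schwarz yields $\|\mathsf Pu\|^2\ge\Delta^2/(40N)$. This bound is trivial when $\Delta=0$.

*Two points in different batches.* Moving $x_1$ and $x_1'$ gives the mixed derivative $\pi_{11}$ plus the Hessian term. Each of the two directions is supported on one row or one column. After centering, each has squared norm at most $D^2/N$. The mixed derivative is thus at most $(1+D^2/\varepsilon)/N$.

Combining these estimates gives, for $x\in B$,

$$
\varepsilon\,\theta^\top\nabla_x\nabla_{x'}H(x,x)\,\theta\le(N-1)\Big[(1+w)s^2-\frac{w\gamma_r^2}{40}\Big]+N(D^2+\varepsilon)<0.
$$

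By continuity and compactness, the left side of (26) is negative for all distinct $x,x'\in B$ that are closer than some fixed distance. The points of $\operatorname{supp}q$ are therefore uniformly separated. Since $B$ is compact, there are finitely many of them. ∎

## Appendix B Limitations

Our theorems describe stable states in distribution space. They do not show that every trajectory reaches one, and they give no rate of collapse. When the instability comes from a remote tail of $r$, as in the density argument of Appendix A.2, the energy gained by clustering may be very small. The constants are large and the bound on the number of atoms is exponential in the dimension, so we make no claim that the trained ImageNet models of [1] have collapsed.

We also assume converged Sinkhorn plans, a single feature space, and an unrestricted generator. Finally, Theorem 3.3 requires an unconditional batch at least as large as the generated batch, whereas the experiments in [1] use a smaller one.
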